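# A derivative-free method for the second-order cone complementarity problem with the uniform Jordan P-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem over a single second-order cone for a globally Lipschitz mapping with the uniform Jordan P-property. Such a problem is solvable but need not be monotone, and we show that every continuous merit function has spurious local minimizers on this class. We give a method that uses only function values and reaches a relative natural residual $\varepsilon$ after $O(\kappa^8\log(2\kappa)\log^2(\kappa/\varepsilon))$ evaluations, independently of the dimension. Here $\kappa$ is the ratio of the Lipschitz constant to the P-modulus. The squared logarithm is optimal: for a fixed sufficiently large $\kappa$ and every dimension $n\ge3$, any method needs $\Omega(\log^2(1/\varepsilon))$ evaluations, even if it is randomized and receives all derivatives. We also answer a question of Chen and Pan by showing that the weaker uniform P-property implies neither the $R_{02}$-property nor solvability.

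*MSC:* 90C33; 90C60

*Keywords:* Second-order cone; Complementarity; Jordan P-property; Derivative-free method; Evaluation complexity

## 1. Introduction

Let $n\ge2$ and $\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$. Given $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$\zeta\in\mathcal K^n,\qquad F(\zeta)\in\mathcal K^n,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$
Associated with $\mathcal K^n$ are the Jordan product $x\circ y:=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, its identity $e:=(1,0)$, and the spectral values $\lambda_i(x):=x_1+(-1)^i\|x_2\|$, $i=1,2$. The mapping $F$ has the *uniform Jordan P-property* with modulus $\alpha>0$ if
$$\lambda_2\big((\zeta-\zeta')\circ(F(\zeta)-F(\zeta'))\big)\ge\alpha\|\zeta-\zeta'\|^2\qquad\forall\,\zeta,\zeta'\in\mathbb R^n. \tag{2}$$
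This is the Jordan-algebraic version of a uniform P-function [9,12]. Tao and Gowda [12] showed by degree theory that a continuous $F$ satisfying (2) makes (1) solvable.

Algorithms for the SOCCP have been analyzed under other hypotheses. The merit function approach [3] minimizes $\psi(F(\zeta),\zeta)$, where $\psi\ge0$ vanishes exactly on complementary pairs, and it uses monotonicity to exclude spurious stationary points. Chen and Pan [2] gave a descent method of this kind that needs no Jacobian. To weaken its hypotheses they turned to $R_{01}$- and $R_{02}$-functions; the latter include all mappings satisfying (2). They left open the convergence rate, the case of $R_{02}$-functions, and whether the uniform P-property implies the $R_{02}$-property. Some substitute for monotonicity is indispensable here. Proposition 3.3 of [2] is stated for all smooth $R_{01}$-functions, but $F(\zeta)=-\zeta-e$ is vacuously such a function and (1) then has no solution.

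The usual substitute is the Cartesian $P_0$-property [11], which on a single cone is just monotonicity. Chua and Yi [4] introduced a different P-type property suited to a continuation method. Zhang and Yang [13] treated linear problems with the globally uniquely solvable property. Methods using only function values are available for cohypomonotone problems [1], whose solution sets are convex; under (2) the solution set need not be convex. General fixed point methods apply, but their worst-case cost is exponential in $n$ [10]. We know of no earlier dimension-free bound under (2).

The purpose of this paper is to determine how fast (1) can be solved under (2). Let $F$ be $L$-Lipschitz on $\mathbb R^n$. We may take $\alpha\le L$, and we put
$$\kappa:=L/\alpha,\qquad r(\zeta):=\|\zeta-(\zeta-F(\zeta)/L)_+\|.$$
We call $\zeta$ an *$\varepsilon$-solution* if $r(\zeta)\le\varepsilon\|F(0)\|/L$.

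Theorem 3.1 finds an $\varepsilon$-solution with $O(\kappa^8\log(2\kappa)\log^2(\kappa/\varepsilon))$ values of $F$. Theorem 4.1 gives the lower bound $\Omega(\log^2(1/\varepsilon))$ for $n\ge3$ and a fixed large $\kappa$. For such $n$ and $\kappa$, the best residual that can be guaranteed after $N$ evaluations is therefore $\exp(-\Theta(\sqrt N))$, whereas strongly monotone problems admit a linear rate [7]. Our method is not a descent method, and Proposition 4.1 explains why.

We use several known ideas. Bisection on the ratio of two complementary boundary vectors appears in [13], and bisection by winding numbers is classical in the plane; see [10]. The proof of Lemma 3.1 combines the analysis of online gradient descent [14] with the averaging argument of Debrunner and Flor [5]. The lower bound hides a direction along a random curve, as Etessami et al. [6] did for Tarski fixed points.

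As for notation, $x_+$ is the projection of $x$ onto $\mathcal K^n$. A pair $x,y\in\mathcal K^n$ with $\langle x,y\rangle=0$ is called *complementary*; it satisfies $x\circ y=0$ [8]. Constants implied by $O(\cdot)$ are absolute.

## 2. Preliminaries

This section collects the estimates needed later. The function $\lambda_2$ is subadditive, $\lambda_1$ is superadditive, and both are $\sqrt2$-Lipschitz. Moreover, $\lambda_2(x+y)\ge\lambda_2(x)+\lambda_1(y)$ and $\lambda_1(x\circ x)\ge0$. The Cauchy–Schwarz inequality gives
$$|\lambda_i(x\circ y)|\le2\|x\|\|y\|,\qquad i=1,2. \tag{3}$$

**Lemma 2.1.** *Let $d=d(x,y):=x-(x-y)_+$. Then $d$ is 1-Lipschitz in each argument, the pair $x-d,\ y-d$ is complementary, and*
$$\lambda_2(x\circ y)\le2\|d\|\,\|x+y\|. \tag{4}$$
*Also, $d=0$ if and only if $x,y$ are complementary.*

**Proof.** Both $z\mapsto z_+$ and $z\mapsto z-z_+$ are nonexpansive, which gives the Lipschitz property. The statements on complementarity follow from Moreau's decomposition, since $x-d=(x-y)_+$ and $y-d=(y-x)_+$. Expanding $(x-d)\circ(y-d)=0$ gives $x\circ y=d\circ(x+y)-d\circ d$, and (4) follows from (3). □

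For $0<\alpha\le1$, let $\mathcal F(\alpha)$ be the class of 1-Lipschitz mappings satisfying (2). Division by $L$ puts $F$ in $\mathcal F(1/\kappa)$.

**Lemma 2.2.** *Let $F\in\mathcal F(\alpha)$ and $L=1$. Put $\beta:=\alpha/3$, $\ell:=2/\beta$ and*
$$G_a(\zeta):=(1-a)\zeta+aF(\zeta),\qquad 0\le a\le1.$$

(a) *The function $r$ is 2-Lipschitz and has bounded level sets.*

(b) *$G_a\in\mathcal F(\beta)$, and $\|\zeta-\zeta'\|\le\ell\,\|G_a(\zeta)-G_a(\zeta')\|$ for all $\zeta,\zeta'$.*

**Proof.** (a) The Lipschitz bound comes from Lemma 2.1. The level sets are bounded because (2)–(4) give
$$\alpha\|\zeta\|^2\le 2r(\zeta)\big(2\|\zeta\|+\|F(0)\|\big)+2\|\zeta\|\|F(0)\|.$$

(b) Let $h=\zeta-\zeta'$ and $g=G_a(\zeta)-G_a(\zeta')$. Since $\lambda_1(h\circ h)\ge0$, we have $\lambda_2(h\circ g)\ge a\alpha\|h\|^2$. We also have $\lambda_2(h\circ g)\ge\langle h,g\rangle\ge(1-2a)\|h\|^2$. Use the first bound for $a\ge1/3$ and the second for $a<1/3$. The last assertion follows from (3). □

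## 3. Main results

If $F(0)=0$, then $0$ solves (1). Otherwise we rescale $F$ and $\zeta$ and assume, through the proof of Theorem 3.1, that
$$F\in\mathcal F(\alpha),\qquad L=1,\qquad \|F(0)\|=1,\qquad 0<\varepsilon\le\tfrac12 .$$
We first solve the equations $G_a(\zeta)=ce$ with $c\in\mathbb R$. We then search the two parameters $(a,c)$ for a solution of (1).

The equations are not monotone. However, (2) becomes strong monotonicity for two points whose first components agree and whose images also have equal first components. The next algorithm exploits this. It stores a curve of trial points and corrects the curve only where the first equation nearly holds.

Put $R:=4/\beta$, $\delta:=\beta/30$ and $N:=\lceil 6R/\delta\rceil$. Let $P$ be the projection onto the ball $\{w\in\mathbb R^{n-1}\mid\|w\|\le R\}$. For $\theta\in[0,3]$ define
$$(s(\theta),\xi(\theta)):=\begin{cases}(\theta,\,-R),&0\le\theta\le1,\\ (1,\,(2\theta-3)R),&1\le\theta\le2,\\ (3-\theta,\,R),&2\le\theta\le3,\end{cases}$$
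and $b_j(\theta):=\max\{0,1-|N\theta-j|\}$ for $j=0,\dots,3N$. Note that $\sum_jb_j=1$.

**Algorithm 3.1** (input $a,c,\zeta$).

(Step 0) Put $\varrho:=\|G_a(\zeta)-ce\|$, and return $\zeta$ if $\varrho=0$. Set $w_j:=0\in\mathbb R^{n-1}$ for all $j$, and define $H=(H_1,H_2)$ by
$$H(s,z):=(1-s)z+s\,\big(G_a(\zeta+\varrho z)-ce\big)/\varrho .$$

(Step 1) Let $w(\theta):=\sum_jb_j(\theta)w_j$ and $z(\theta):=(\xi(\theta),Pw(\theta))$. Find by bisection a $\theta$ with $|H_1(s(\theta),z(\theta))|\le\delta$. Write $s,w,z$ for the values at this $\theta$.

(Step 2) If $\|H(s,z)\|\le1/2$, return $\zeta+\varrho z$.

(Step 3) Put $v:=w-Pw+\beta H_2(s,z)$. Replace each $w_j$ by $w_j-\frac12b_j(\theta)v$ and go to Step 1.

**Lemma 3.1.** *Algorithm 3.1 uses $O(\kappa^6\log(2\kappa))$ evaluations of $F$ and returns a point $\zeta'$ with $\|G_a(\zeta')-ce\|\le\varrho/2$.*

**Proof.** The increments of $H(s,\cdot)$ are rescaled increments of $G_{sa}$. Hence $H(s,\cdot)\in\mathcal F(\beta)$. Moreover,
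$$\|H(s,0)\|\le1,\qquad \|H(s,z)-H(s',z)\|\le|s-s'|(2\|z\|+1). \tag{5}$$
The continuous function bisected in Step 1 equals $-R$ at $\theta=0$ and $R$ at $\theta=3$, so Step 1 is well defined.

If the test in Step 2 succeeds, then $\|z\|\le\frac32\ell<R$. This forces $|\xi(\theta)|<R$, hence $s=1$, and the residual is halved. It remains to bound the work, which we do in three steps.

(i) *In Step 3 we always have $\|v\|\ge\beta/3$.* If $\|w\|\le R$, this follows from $\|H\|>1/2$ and $|H_1|\le\delta$.

Otherwise $w-Pw=\beta tz_2$ for some $t>0$, and $|z_1|\le R=\|z_2\|$. Then
$$H(s,z)-H(s,0)=(0,-tz_2)+(H_1(s,z),\,v/\beta)-H(s,0),$$
and $\lambda_2(z\circ(0,-tz_2))=tR(|z_1|-R)\le0$. By (2) and (3),
$$4=\beta R\le\beta\|z\|\le2(\delta+\|v\|/\beta+1).$$
Thus $\|v\|\ge(1-\delta)\beta$.

(ii) *Passes with nearby $\theta$ satisfy an approximate monotonicity inequality.* For each pass put $y:=w-v=z_2-\beta H_2(s,z)$. Since $\|z\|\le\sqrt2R$ and $R\ge12$, we have $\|y\|\le2R$.

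Consider two passes, distinguished by a prime, with $|\theta-\theta'|\le2/N$. Put
$$h:=z-z',\qquad g:=H(s,z)-H(s,z'),\qquad \tilde g:=H(s,z)-H(s',z').$$
By (5) and the choice of $N$, we have $\|g-\tilde g\|\le\delta$ and $|h_1|\le\delta$. Since $|\tilde g_1|\le2\delta$, also $|g_1|\le3\delta$. Using $\|g\|\le\|h\|$, we get
$$\beta\|h\|^2\le\langle h_2,g_2\rangle+|h_1||g_1|+|h_1|\|g_2\|+|g_1|\|h_2\|\le\langle h_2,\tilde g_2\rangle+6\delta\|h\|.$$
Since $y-y'=h_2-\beta\tilde g_2$ and $\beta\le1/3$, it follows that
$$\begin{aligned}\|y-y'\|^2&\le\|h_2\|^2-2\beta^2\|h\|^2+12\beta\delta\|h\|+\beta^2(\|h\|+\delta)^2\\&\le\|h_2\|^2+\big((6+\beta)^2+\beta^2\big)\delta^2\le\|w-w'\|^2+\gamma,\end{aligned}$$
where $\gamma:=41\delta^2$. Equivalently,
$$2\langle v-v',w-w'\rangle\ge\|v-v'\|^2-\gamma. \tag{6}$$

(iii) *Counting the passes.* Suppose that Step 3 has been executed $m$ times, with data $\theta^k,w^k,v^k,y^k$. Put $b_{jk}:=b_j(\theta^k)$.

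Fix $j$, let $\mathbb E$ denote the average over $k$ with weights proportional to $b_{jk}$, and put $\bar y_j:=\mathbb Ey$. If all these weights vanish, put $\bar y_j:=0$. Any two passes with positive weight satisfy (6). Averaging (6) over both of them gives
$$\mathbb E\langle v,w-\mathbb Ew\rangle\ge\tfrac12\big(\mathbb E\|v\|^2-\|\mathbb Ev\|^2\big)-\tfrac\gamma4 .$$
As $\bar y_j=\mathbb Ew-\mathbb Ev$, we obtain
$$\sum_kb_{jk}\langle v^k,w^k-\bar y_j\rangle\ge\sum_kb_{jk}\Big(\tfrac12\|v^k\|^2-\tfrac\gamma4\Big). \tag{7}$$

Just before the $k$th update we have $\sum_jb_{jk}w_j=w^k$. That update therefore changes $\sum_j\|w_j-\bar y_j\|^2$ by at most
$$-\sum_jb_{jk}\langle v^k,w^k-\bar y_j\rangle+\tfrac14\|v^k\|^2.$$
Sum over $k$, and use (7), (i) and $\beta^2/9-\gamma\ge\beta^2/16$. After $m$ updates,
$$\sum_j\|w_j-\bar y_j\|^2\le\sum_j\|\bar y_j\|^2-\tfrac14\sum_k\big(\|v^k\|^2-\gamma\big)\le4(3N+1)R^2-\frac{m\beta^2}{64}.$$
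Hence $m=O(\beta^{-6})$.

The same inequality bounds every $\|w_j\|$, at every stage, by a polynomial in $1/\beta$. So the function bisected in Step 1 has a Lipschitz constant polynomial in $1/\beta$, and each bisection takes $O(\log(1/\beta))$ evaluations. □

By Lemma 2.2(b), repeated application of Algorithm 3.1 produces a Cauchy sequence. Thus $G_a(\zeta)=ce$ has a unique solution $X(a,c)$, and
$$\|\zeta-X(a,c)\|\le\ell\,\|G_a(\zeta)-ce\|\qquad\forall\,\zeta\in\mathbb R^n. \tag{8}$$
We now pass to the plane. Put
$$\Lambda(\zeta):=\big(\lambda_1(\zeta),\lambda_1(F(\zeta))\big),\qquad \Phi_a(c):=\Lambda(X(a,c))\quad(-1\le c\le\ell^2).$$
The mapping $\Lambda$ is 2-Lipschitz.

**Lemma 3.2.** *Let $a,a'\in[0,1]$ and $c,c'\in[-1,\ell^2]$.*

(a) *$r(X(a,c))\le2\|\Phi_a(c)\|$.*

(b) *If $c>c'$, some component of $\Phi_a(c)-\Phi_a(c')$ is at least $\alpha(c-c')/2$.*

(c) *Some component of $\Phi_a(-1)$ is at most $-1$, and some component of $\Phi_a(\ell^2)$ is at least $1$.*

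(d) *$\|\Phi_a(c)-\Phi_{a'}(c)\|\le6\ell^4|a-a'|$.*

**Proof.** Write $x=X(a,c)$ and $y=F(x)$.

(a) From $(1-a)x_2+ay_2=0$ we get $\langle x_2,y_2\rangle=-\|x_2\|\|y_2\|$. Hence $x-\lambda_1(x)e$ and $y-\lambda_1(y)e$ are complementary. Lemma 2.1 gives $r(x)\le|\lambda_1(x)|+|\lambda_1(y)|$.

(b) Let $h=x-X(a,c')$ and $g=y-F(X(a,c'))$. Then $(1-a)h+ag=(c-c')e$. In particular $c-c'\le\|h\|$, and $h_2,g_2$ point in opposite directions, with $(1-a)\|h_2\|=a\|g_2\|$. The spectral values of $h\circ g$ are therefore $\lambda_2(h)\lambda_1(g)$ and $\lambda_1(h)\lambda_2(g)$, and
$$(1-a)\lambda_2(h)+a\lambda_1(g)=(1-a)\lambda_1(h)+a\lambda_2(g)=c-c'>0.$$
By (2), one of the two products is at least $\alpha\|h\|^2$. Its factors have the same sign, which is positive by the last display. Since $\lambda_2(h),\lambda_2(g)\le\sqrt2\|h\|$, we obtain $\max\{\lambda_1(h),\lambda_1(g)\}\ge\alpha\|h\|/\sqrt2$. Superadditivity of $\lambda_1$ gives (b).

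(c) The first claim follows from $(1-a)\lambda_1(x)+a\lambda_1(y)\le c$. By (8),
$$\|X(a,c)\|\le\ell(1+|c|). \tag{9}$$
As $\ell\ge6$, both components of $\Phi_a(0)$ are at least $-\sqrt2(\ell+1)\ge-2\ell$. By (b), one of them has increased by at least $\alpha\ell^2/2=3\ell$ at $c=\ell^2$.

(d) By (8) and (9), $\|x-X(a',c)\|\le\ell|a-a'|(2\|x\|+1)\le3\ell^4|a-a'|$. □

Extend $\Phi_a$ continuously to $c\in\mathbb R$ with derivative $(1,1)$ outside $[-1,\ell^2]$. By (c), the two added rays stay at distance at least $1$ from the origin.

When the extended curve avoids the origin, let $W(a)$ be the net change of its argument from $c=-\infty$ to $c=+\infty$. This is an odd multiple of $\pi$. Part (b) prevents the curve from lingering near the origin, so $W(a)$ can be computed quickly.

**Algorithm 3.2** (input $a$).

(Step 0) Set $i:=0$, $c_0:=-1$ and $\zeta:=0$.

(Step 1) Apply Algorithm 3.1 to $(a,c_i,\zeta)$ repeatedly, updating $\zeta$, until
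$$20\ell\,\|G_a(\zeta)-c_ie\|\le\max\{\|\Lambda(\zeta)\|,\varepsilon/4\}.$$
Put $\zeta^i:=\zeta$ and $d_i:=\|\Lambda(\zeta^i)\|$.

(Step 2) If $d_i\le\varepsilon/4$, return the point $\zeta^i$.

(Step 3) If $c_i=\ell^2$, return the sum of the signed angles, taken in $(-\pi,\pi]$, between consecutive vectors of the list $(-1,-1),\Lambda(\zeta^0),\dots,\Lambda(\zeta^i),(1,1)$.

(Step 4) Put $c_{i+1}:=\min\{\ell^2,\,c_i+d_i/(20\ell)\}$, increase $i$ by one and go to Step 1.

**Lemma 3.3.** *Algorithm 3.2 calls Algorithm 3.1 at most $O(\kappa^2\log(\kappa/\varepsilon))$ times. Either it returns an $\varepsilon$-solution, or $\|\Phi_a\|\ge\varepsilon/5$ on $\mathbb R$ and it returns $W(a)$.*

**Proof.** If it stops in Step 2, then $\|\zeta^i-X(a,c_i)\|\le\varepsilon/80$ by (8). Lemmas 2.2(a) and 3.2(a) give
$$r(\zeta^i)\le2(\varepsilon/4+\varepsilon/40)+\varepsilon/40<\varepsilon.$$

Suppose instead that $d_i>\varepsilon/4$. For $c\in[c_i,c_{i+1}]$, and for $c=c_i$ if $c_i=\ell^2$, we have $\ell\|G_a(\zeta^i)-ce\|\le d_i/10$. Hence
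$$\|\Phi_a(c)-\Lambda(\zeta^i)\|\le d_i/5, \tag{10}$$
and in particular $\|\Phi_a(c)\|\ge\varepsilon/5$.

Assume that the algorithm ends in Step 3. Let $\vartheta$ be a continuous argument of $\Phi_a$. By (10), $\Lambda(\zeta^i)$ has an argument $\vartheta_i$ that is within $\pi/12$ of $\vartheta(c)$ for all these $c$. Thus $|\vartheta_{i+1}-\vartheta_i|<\pi/6$.

The initial ray avoids the closed first quadrant and the final ray avoids the closed third quadrant. So $\vartheta$ changes by less than $3\pi/4$ on each ray. Consequently all consecutive differences in the list $\vartheta(-\infty),\vartheta_0,\vartheta_1,\dots,\vartheta(+\infty)$ are less than $\pi$ in absolute value. They are the angles used in Step 3, and their sum is $W(a)$.

It remains to count the calls. The first execution of Step 1 needs $O(\log(\kappa/\varepsilon))$ of them. Each later execution needs at most two. Indeed, two calls give $\ell\|G_a(\zeta)-c_{i+1}e\|\le d_i/40$, and then $\|\Lambda(\zeta)\|\ge3d_i/4$ by (8) and (10).

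By (10), every interval $[c_i,c_{i+1}]$ except possibly the last contributes at least $1/(24\ell)$ to $\int dc/\|\Phi_a(c)\|$. Let $c^*$ minimize $\|\Phi_a\|$ on $[-1,\ell^2]$. Lemma 3.2(b) gives
$$\|\Phi_a(c)\|\ge\tfrac12\|\Phi_a(c)-\Phi_a(c^*)\|\ge\alpha|c-c^*|/4.$$
The number of intervals is therefore at most
$$1+24\ell\int_{-1}^{\ell^2}\frac{dc}{\max\{\varepsilon/5,\ \alpha|c-c^*|/4\}}=O\big(\kappa^2\log(\kappa/\varepsilon)\big).\qquad\square$$

We can now state the complete method.

**Algorithm 3.3.**

(Step 0) If $F(0)\in\mathcal K^n$, return $0$.

(Step 1) Starting from $0$, apply Algorithm 3.1 with $a=1$, $c=0$ until $\ell\|F(\zeta)\|\le\varepsilon/2$. If $r(\zeta)\le\varepsilon$, return $\zeta$. Otherwise set $a^-:=0$ and $a^+:=1$.

(Step 2) Run Algorithm 3.2 with $a:=(a^-+a^+)/2$. If it returns a point, return that point.

(Step 3) If $W(a)>0$, set $a^-:=a$; otherwise set $a^+:=a$. Go to Step 2.

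**Theorem 3.1.** *Let $F$ be $L$-Lipschitz on $\mathbb R^n$ and have the uniform Jordan P-property on $\mathcal K^n$ with modulus $\alpha\le L$. Let $\kappa=L/\alpha$ and $0<\varepsilon\le1/2$. Then Algorithm 3.3, applied to the rescaled problem, finds an $\varepsilon$-solution of (1) after*
$$O\big(\kappa^8\log(2\kappa)\,\log^2(\kappa/\varepsilon)\big)$$
*evaluations of $F$.*

**Proof.** Step 1 takes $O(\log(\kappa/\varepsilon))$ calls of Algorithm 3.1. Suppose that Step 2 is reached. Then $\lambda_1(F(0))<0$. Also $\lambda_1(X(1,0))<0$, since otherwise $X(1,0)$ would solve (1), and (8) would give $r(\zeta)\le\varepsilon$ in Step 1.

The first component of $\Phi_0(c)$ equals $c$ for all $c\in\mathbb R$. So this curve crosses the vertical axis exactly once, below the origin, and $W(0)=\pi$. Likewise the second component of $\Phi_1(c)$ equals $c$. This curve crosses the horizontal axis exactly once, to the left of the origin, and $W(1)=-\pi$. Thus $W(a^-)>0>W(a^+)$ holds throughout.

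After any execution of Step 3, at least one of the curves $\Phi_{a^-},\Phi_{a^+}$ has norm at least $\varepsilon/5$ everywhere. Suppose that $6\ell^4(a^+-a^-)<\varepsilon/5$. By Lemma 3.2(d), the angle between the two curves is then always less than $\pi/2$, and it tends to $0$ as $c\to\pm\infty$. This gives $W(a^-)=W(a^+)$, a contradiction.

Hence Step 2 is executed $O(\log(\kappa/\varepsilon))$ times. Lemmas 3.1 and 3.3 complete the proof. □

**Remark 3.1.** No linear system is solved, and Algorithm 3.1 stores $O(\kappa^2)$ vectors. The modulus $\alpha$ need not be known. One tries $\kappa=1,2,4,\dots$, aborts each run at the corresponding evaluation bound, and checks the residual of any output. This costs only a constant factor.

We next turn to the growth conditions of [2]. Consider sequences with
$$\|\zeta^k\|\to\infty,\qquad \operatorname{dist}(\zeta^k,\mathcal K^n)=o(\|\zeta^k\|),\qquad \operatorname{dist}(F(\zeta^k),\mathcal K^n)=o(\|\zeta^k\|). \tag{11}$$
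The mapping $F$ is an *$R_{02}$-function* if $\liminf\lambda_2(\zeta^k\circ F(\zeta^k))/\|\zeta^k\|^2>0$ for every such sequence. Using $\langle\zeta^k,F(\zeta^k)\rangle$ as the numerator defines the smaller class of $R_{01}$-functions.

The next result gives the conclusion of [2, Proposition 3.3] for $R_{02}$-functions and our method. Its hypothesis on $F+\mu I$ holds whenever $F$ is monotone or satisfies (2).

**Proposition 3.1.** *Let $F$ be a globally Lipschitz $R_{02}$-function such that $F+\mu I$ has the uniform Jordan P-property for every $\mu>0$. For $k\ge2$, let $\zeta^k$ be a $(1/k)$-solution for $F+I/k$, computed as in Remark 3.1 with a common Lipschitz constant $L$. Then $\{\zeta^k\}$ is bounded, and each of its accumulation points solves (1).*

**Proof.** Put $y^k:=(F(\zeta^k)+\zeta^k/k)/L$, so that $d(\zeta^k,y^k)\to0$. If $\|\zeta^k\|\to\infty$ along a subsequence, Lemma 2.1 shows that this subsequence satisfies (11). By (4) and the linear growth of $F$,
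$$\lambda_2(\zeta^k\circ F(\zeta^k))\le L\,\lambda_2(\zeta^k\circ y^k)\le o(\|\zeta^k\|).$$
This contradicts the $R_{02}$-property. The last assertion follows from the continuity of $d$. □

## 4. Lower bound and counterexamples

In this section we show that the dependence on $\varepsilon$ in Theorem 3.1 cannot be improved. We then give two results on the choice of method and of hypothesis.

**Theorem 4.1.** *There are constants $\kappa_0,c_0,\varepsilon_0>0$ with the following property. Let $n\ge3$ and $0<\varepsilon<\varepsilon_0$. Consider any method, possibly randomized, that evaluates $F$ and all its derivatives at no more than $c_0\log^2(1/\varepsilon)$ points. Then there is a $C^\infty$ mapping $F$, satisfying the hypotheses of Theorem 3.1 with known constants $L,\alpha$ and $L/\alpha=\kappa_0$, on which the method returns an $\varepsilon$-solution with probability less than $1/2$.*

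**Proof.** We take $n=3$ until the last step.

(i) *A degenerate affine problem.* Let
$$F^0(\zeta):=M(\zeta-\zeta^*),\qquad M:=\begin{pmatrix}1&0&1\\0&1&-1\\-1&1&0\end{pmatrix},\qquad \zeta^*:=(1,1,0).$$
Then $\|M\|=2$, and the symmetric part of $M$ is $\operatorname{diag}(1,1,0)$. For $h=\pm(0,0,1)$ we have $\lambda_2(h\circ Mh)=1$. So $\lambda_2(h\circ Mh)$ has a positive minimum $2\alpha_0\le1$ on the unit sphere.

By (3), adding any $(\alpha_0/2)$-Lipschitz mapping to $F^0$ gives a mapping that satisfies (2) with modulus $\alpha_0$ and is Lipschitz with $L:=3$. Put $\kappa_0:=3/\alpha_0$.

The point $\zeta^*$ is the only solution for $F^0$. Indeed, a solution $\zeta^*+h$ satisfies $\langle h,Mh\rangle=-\langle\zeta^*,Mh\rangle\le0$. So $h$ is a multiple of $(0,0,1)$, and $\zeta^*+h\in\mathcal K^3$ forces $h=0$. By Lemma 2.2(a), the residual of $F^0$ is bounded away from zero outside any neighborhood of $\zeta^*$.

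For $\zeta$ near $\zeta^*$, let $t$ be the polar angle of $\zeta_2\in\mathbb R^2$ and let $p:=\lambda_1(\zeta)$. We expand a vector $y$ in the orthogonal frame at $\zeta$:
$$y=Au^++Bu^-+C\nu,\qquad u^\pm:=(1,\pm\cos t,\pm\sin t),\quad\nu:=(0,-\sin t,\cos t).$$
The pair $\zeta,y$ is complementary exactly when
$$A=C=0,\qquad \min\{p,B\}=0. \tag{12}$$

Let $\rho,B^0,C^0$ be the coefficients of $F^0(\zeta)$. If $\zeta-\zeta^*=(h',h'',h''')$, then to first order $\rho=(h'+h'')/2$, $t=h'''$ and $p=h'-h''$. Hence $(\rho,t,p)$ are smooth local coordinates. Taylor expansion gives
$$B^0=t+\tfrac p2+O(\rho^2+t^2+p^2),\qquad E:=C^0+p=O(\rho^2+t^2+p^2). \tag{13}$$
On the curve $\rho=p=0$ we have $\zeta=(1+O(t^2))u^+$. There the last two components of $F^0$ are $-t+O(t^2)$ and $-t^2/2+O(t^4)$, so
$$E(0,t,0)=t^2/2+O(t^3). \tag{14}$$

For a small $\tau>0$, let $Q_k:=\{\zeta\mid\max(|\rho|,|t|,|p|)\le k\tau\}$. Choose smooth cutoffs $\chi,\tilde\chi$ with values in $[0,1]$ and gradients $O(1/\tau)$. We require $\chi=1$ on $Q_3$ with support in $Q_4$, and $\tilde\chi=1$ on $Q_4$ with support in $Q_5$. For smooth functions $U,V$ of $(\rho,t)$, define
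$$F:=F^0-\tilde\chi\,U\,u^++\chi\,(V-E)\,\nu. \tag{15}$$
On $Q_4$ its coefficients are
$$A=\rho-U,\qquad B=B^0,\qquad C=-p+(1-\chi)E+\chi V. \tag{16}$$

(ii) *A random family.* Fix a small $\eta\le1/6$. For a large integer $J$ put $w_j:=\tau\eta^{J+j}$.

Let $\mu:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. The *interpolant* of signs $(\sigma_i)_{i\in\mathbb Z}$ is the function whose value at $(i+u)w_0$, $0\le u\le1$, is $(1-\mu(u))\sigma_i+\mu(u)\sigma_{i+1}$. We call the integers $i$ *nodes*.

Choose independent uniform *digits* $\omega_{ij}\in\{\pm1\}$ for all nodes $i$ and $1\le j\le J$. Let $\omega_j(t)$ be the interpolant of $(\omega_{ij})_i$.

Put $D:=2J^2+1$. Independently of the digits, choose $i^*$ uniformly among the multiples of $D$ in $[\eta^{-J},2\eta^{-J}]$. For large $J$ there are at least $4^J$ choices. Let $S(t)$ be the interpolant of the signs $\sigma_i=-1$ for $i\le i^*$ and $\sigma_i=1$ for $i>i^*$.

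For $0\le j\le J$ define curves and tubes by
$$\gamma_j(t):=\sum_{k=1}^j2w_k\omega_k(t),\qquad T_j:=\{(\rho,t)\mid|\rho-\gamma_j(t)|<w_j\}.$$
Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, with compact support in $(-1,1)$. Put $\phi_j:=\phi((\rho-\gamma_j(t))/w_j)$. Since $3w_j\le w_{j-1}/2$, the tubes are nested and $\phi_{j-1}=1$ on $T_j$. In (15) we take
$$U:=\sum_{j=1}^J2w_j\,\omega_j(t)\,\phi_{j-1},\qquad V:=w_{J+1}\,S(t)\,\phi_J .$$

At each point at most one $\phi_j$ has a nonzero gradient. Also $\sum_jw_j|\omega_j'|=O(\eta)$. Therefore $U$ and $V$ have gradients $O(\eta)$ and values $O(\eta w_0)$.

Together with (13), this shows that $F-F^0$ has Lipschitz constant $O(\tau+\eta)$. We fix $\tau,\eta$, independently of $J$, so that this constant is at most $\alpha_0/2$ and $|\partial U/\partial\rho|\le1/2$. We also take $\tau$ small enough for the uses of (13) and (14) in (iii). Since $U=\gamma_J(t)$ on the curve $\rho=\gamma_J(t)$,
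$$|\rho-\gamma_J(t)|\le2|\rho-U(\rho,t)|. \tag{17}$$

(iii) *An $\varepsilon$-solution determines $i^*$.* Since $\|F(0)\|=\sqrt2<L$, an $\varepsilon$-solution $\zeta$ has $r(\zeta)\le\varepsilon$. By Lemma 2.1 and (12), there is a constant $c_1$ such that, if $\zeta\in Q_4$ and $\varepsilon$ is small,
$$|A|,\ |C|,\ |\min\{p,B\}|\le c_1\varepsilon. \tag{18}$$
Let $J$ be the largest integer with $w_{J+1}\ge4c_1\varepsilon$. Then $J=\Theta(\log(1/\varepsilon))$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly over the family.

Outside $Q_4$ we have $F-F^0=o(1)$, so (i) shows that $\zeta\in Q_4$. By (16)–(18), $|\rho-\gamma_J(t)|\le w_J/2$. Hence $\rho=o(1)$ and $V=w_{J+1}S(t)$.

Suppose first that $\zeta\notin Q_3$. By (13), (16) and (18), $|p|\le O(\tau^2)+o(1)\le\tau$, so $|t|>3\tau$. Since $B\ge-c_1\varepsilon$, (13) forces $t>3\tau$ and $B\ge2\tau$. Thus $|p|\le c_1\varepsilon$ and $S(t)=1$. By (14), $E\ge\tau^2\ge w_{J+1}$. Then $C\ge w_{J+1}-c_1\varepsilon$, which contradicts (18).

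So $\zeta\in Q_3$, and $|p-w_{J+1}S(t)|\le c_1\varepsilon$. If $S(t)=-1$, then $p\le-3c_1\varepsilon$. If $S(t)=1$, then $p\ge3c_1\varepsilon$, and $t\ge\tau$ gives $B\ge\tau/2$. Both cases contradict (18). Therefore $|S(t)|<1$, that is, $i^*w_0<t<(i^*+1)w_0$.

(iv) *Counting the evaluations.* Suppose that a method makes at most $T\le J^2/16$ evaluations. Those outside $Q_5$ return $F^0$. We answer the others by disclosing digits.

Each node $i$ has a level $k_i$, initially $0$, and its first $k_i$ digits are disclosed. An evaluation at a point with $iw_0\le t<(i+1)w_0$ is processed as follows.

1. Put $k:=\max\{k_i,k_{i+1}\}$ and disclose the first $k$ digits of both nodes.
2. While $k<J$ and $(\rho,t)\in T_k$, increase $k$ by one and disclose the $k$th digits of both nodes.
3. Set $k_i:=k_{i+1}:=k$. If $k=J$ and $(\rho,t)\in T_J$, disclose $\sigma_i$ and $\sigma_{i+1}$.

These data determine $F$ near the point, because $\phi_k,\dots,\phi_J$ vanish near any point outside $T_k$.

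Call the number of increases of $k$ the *gain* of the evaluation. At each increase, one of the two new digits has interpolation weight at least $1/2$. Flipping it moves $\gamma_k(t)$ by at least $2w_k$. So the point lies in the new tube with conditional probability at most $1/2$. The expected gain is thus at most $2$, and by Markov's inequality the total gain is at most $8T$ with probability at least $3/4$.

By induction on $m$, if node $i$ has level $k$ after $m$ evaluations, then the evaluations with both nodes in $[i-m,i+m]$ have total gain at least $k$.

The signs $\sigma_i$ are constant on each block $\{i\mid bD<i\le(b+1)D\}$, $b\in\mathbb Z$. Nodes in distinct blocks of equal parity are more than $2T$ apart. If signs from $m'$ blocks are disclosed, at least $m'/2$ of these blocks have equal parity, and so the total gain is at least $Jm'/2$. Hence, with probability at least $3/4$, signs from at most $16T/J\le J$ blocks are disclosed.

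Now fix the digits and the random choices of the method. Its run is then a binary decision tree in the block signs, and this tree has at most $2^J$ leaves of depth at most $J$. By (iii), the output at a leaf is correct for at most one value of $i^*$. The probability of success is therefore at most $1/4+2^J/4^J<1/2$. The same bound holds for some member of the family.

(v) *Higher dimensions.* For $n>3$ use $(\zeta,\zeta')\mapsto(F(\zeta),\zeta')$ with $\zeta'\in\mathbb R^{n-3}$. This preserves the constants $L$ and $\alpha_0$.

The $\mathbb R^{n-3}$ parts of a complementary pair have nonpositive inner product. By Lemma 2.1, a point with residual at most $\varepsilon$ therefore has $\|\zeta'\|\le4\varepsilon$. Then $\zeta$ has residual at most $9\varepsilon$ for $F$, and (iii) and (iv) apply with $9\varepsilon$ in place of $\varepsilon$. □

The same construction shows why local minimization of a merit function is not enough under (2).

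**Proposition 4.1.** *Let $\psi:\mathbb R^3\times\mathbb R^3\to[0,\infty)$ be continuous and vanish exactly on complementary pairs. There is a smooth, globally Lipschitz $F$ satisfying (2) for which $\psi(F(\zeta),\zeta)$ has a local minimizer that does not solve (1). There is also such an $F$ with a nonconvex solution set.*

**Proof.** In (15) take $U=0$ and $V=(t-2\tau)^2+s$ with $0\le s\le\tau^2$. The perturbation has Lipschitz constant $O(\tau)$, so (2) holds for small $\tau$.

Take a small closed ball centered at the point with coordinates $(0,2\tau,0)$. On it $B>0$, so by (12) and (16) the solutions in the ball are given by $\rho=p=V=0$.

For $s=0$, the merit function vanishes at the center and is positive on the boundary. For small $s>0$, its minimum over the ball is therefore attained in the interior, although the ball contains no solution.

With $V=0$ instead, the solutions in the ball form an arc on the boundary of $\mathcal K^3$ along which $t$ varies. This set is not convex. □

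Finally, $F$ has the *uniform P-property* [12] if (2) is required only when $h=\zeta-\zeta'$ and $g=F(\zeta)-F(\zeta')$ operator commute, that is, when $h_2$ and $g_2$ are linearly dependent. The next result answers the question in [2]. It also shows that this property cannot replace (2) in Theorem 3.1.

**Proposition 4.2.** *On $\mathcal K^3$ there is a smooth, globally Lipschitz mapping with the uniform P-property that is not an $R_{02}$-function and for which (1) has no solution.*

**Proof.** Let $Z$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $q\in\mathbb R^2$ be a unit vector. The mapping $T(u):=u/\sqrt{1+\|u\|^2}$ is strictly monotone and satisfies $\|T(u)\|<1$. Define
$$F(\zeta):=\big(\zeta_1,\ -\zeta_2+ZT(\zeta_2)+q\big).$$

If $h_2\ne0$, then $\langle Zh_2,g_2\rangle=\langle h_2,T(\zeta_2)-T(\zeta_2')\rangle>0$, so $h$ and $g$ do not operator commute. If $h_2=0$, then $g=h$ and $\lambda_2(h\circ g)=\|h\|^2$. Thus $F$ has the uniform P-property.

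For $\zeta^k=k(1,1,0)$ we have $F(\zeta^k)=k(1,-1,0)+O(1)$. So (11) holds while $\zeta^k\circ F(\zeta^k)=O(k)$, and $F$ is not an $R_{02}$-function.

The origin is not a solution, since $F(0)=(0,q)\notin\mathcal K^3$. At any other solution, $\zeta$ and $F(\zeta)$ would be complementary with the same positive first component. This forces $F(\zeta)=(\zeta_1,-\zeta_2)$, hence $\|T(\zeta_2)\|=1$, which is impossible. □

## 5. Final remarks

For Lipschitz mappings on one second-order cone, the uniform Jordan P-property permits a derivative-free method whose number of evaluations is independent of the dimension and polynomial in $\kappa$ and $\log(1/\varepsilon)$. For $n\ge3$ and each fixed $\kappa\ge\kappa_0$, the evaluation complexity is of order exactly $\log^2(1/\varepsilon)$.

Our bounds concern the residual, not the distance to the solution set. The planar reduction relies on there being a single cone, and we make no claim for products of cones. The method has not been tested numerically, and the exponent $8$ has not been optimized; the best dependence on $\kappa$ remains open. The mappings in Theorem 4.1 are smooth, but their second derivatives grow as $\varepsilon\to0$, so the complexity under a uniform bound on second derivatives is also open.
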